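\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{Limits of Multi-Trip Route Planning When the Satisfaction Function Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Approximate Ambulance Bus Routing Problem, a route that collects $n$ individuals takes time proportional to $\sqrt n$. We ask what share of the optimal satisfaction one plan can secure for all non-negative, non-increasing satisfaction functions at once. An explicit plan always secures $\varphi^{-5}\approx 9\%$, where $\varphi$ is the golden ratio, and no larger constant is possible as the capacity grows. For every guarantee up to $\varphi^{-5}$, we find its exact asymptotic cost in waiting time, both without a capacity limit and when many large busloads are needed. In the uncapacitated case, the best guarantee raises total waiting time by about 49\%. The uncapacitated limits also hold for exact routes through uniformly random locations served in order of request.
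\end{abstract}

\section{Introduction}
\label{Sec:Intro}
Routing models for emergencies usually take as an input a curve that describes how an individual's condition declines with time. A dispatcher seldom knows this curve when the first vehicle leaves. The severity of injuries after an earthquake becomes clear only later, and the hour at which a flood will close the roads can only be guessed. Policies that work without this information are therefore valuable.

\citet{cavdar} give such a policy for the Ambulance Bus Routing Problem (ABRP), in which one bus of capacity $C$ brings $N$ individuals to a facility over several routes. In their approximate model (AABRP), route durations are replaced by a square-root estimate. When satisfaction decreases linearly, their golden ratio (GR) heuristic loads about 86.7\% of those still waiting, or a full bus if that is fewer. The rule uses neither the slope nor the intercept of the satisfaction function. They leave more general satisfaction functions for future research.

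We determine how far a policy that ignores the satisfaction function can be extended. Call a plan \emph{$\rho$-robust} if it earns at least $\rho$ times the optimum for every non-negative, non-increasing satisfaction function. For $C\ge2$, the GR heuristic is not $\rho$-robust for any $\rho>0$. We show that in the AABRP a few small opening routes make it $\varphi^{-5}$-robust, where $\varphi=(1+\sqrt5)/2$, and that no plan achieves a larger constant as $C$ grows.

Our main result is the exact trade-off between this guarantee and total waiting time, which is the objective of \citet{cavdar}. We obtain it for every $\rho\le\varphi^{-5}$ in two asymptotic regimes of the AABRP. Without a capacity limit, a guarantee of only 1\% forces total waiting time up by about 10\%, and the guarantee $\varphi^{-5}$ forces it up by about 49\%. When $C$ and $N/C$ are both large, the guarantee $\varphi^{-5}$ delays the average individual by only 0.64 times the duration of a full route. In the uncapacitated case with uniformly random locations, we also show that seeing the locations and using exact tours does not remove these limits. In that setting, up to an additive constant, the best guarantee rises to about 20.4\% with randomization, and to about 30.8\% for deterministic plans when satisfaction is known to be convex.

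Section~\ref{Sec:Lit} discusses earlier work, and Section~\ref{Sec:Def} defines the problem. Section~\ref{Sec:Soln} treats the approximate model and Section~\ref{Sec:Exact} treats exact routes. Section~\ref{Sec:Num} evaluates the formulas, and Section~\ref{Sec:Conc} concludes. All proofs appear in the appendices.

\section{Literature Review}
\label{Sec:Lit}
Two lines of work bear on our question. One supplies the model, and the other supplies the idea of geometric growth.

\emph{Approximations for Cumulative Routing:} \citet{bhh} show that the shortest tour through $n$ random points in a planar region grows like $\sqrt n$. \citet{bjj} give constant-factor estimates of the same kind for the Traveling Repairman Problem, where service ends at the customer's location and the order of service is free. \citet{cavdar} apply the square-root law when service ends at the facility and follows the order of requests. Their analysis of the approximate model assumes linear satisfaction, under which optimal loads are non-increasing.

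\emph{Planning for an Unknown Horizon:} In contract scheduling \citep{rz} and online bidding \citep{chrobak}, doubling is an optimal deterministic response to an unknown interruption or target, and a random shift of a geometric sequence improves on it. \citet{epstein} use doubling to build job sequences that perform well however the machine is disrupted. \citet{untrusted} and \citet{ak} find the optimal trade-off between the worst-case ratio and the performance at one predicted value. The schedule of \citet{ak} is a scaled copy of the fastest-growing admissible geometric sequence, and our constructions follow this idea. \citet{abds} and \citet{as} allow the prediction to be a distribution. In online learning, \citet{bk} optimize the growth factor of geometric restarts under square-root regret, and obtain the factor $\varphi^2$ with a loss of $3.33\approx\varphi^{5/2}$. That calculation is equivalent to our value $\varphi^{-5}$ \emph{for geometric plans with fractional loads}, so we do not claim the constant itself as new.

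Our bounds apply to all plans, geometric or not. In contract scheduling only the longest completed run counts, and the robustness constraints are linear in the run lengths. Here every completed route contributes the square of its duration, so the constraints are not convex. Moreover, waiting time depends on the whole delivery history. We control that history with a potential function, which yields both the trade-off and the bound for convex satisfaction.

\section{Problem Description}
\label{Sec:Def}
Let $1\le C\le N$ be integers. The case $C=N$ is the uncapacitated problem. A \emph{plan} $P$ is a list of positive integer loads $n_1,n_2,\dots$, each at most $C$, with sum $N$. We choose the time unit so that a route with load $n$ takes time $\sqrt n$. Route $k$ then ends at time $T_k=\sum_{j\le k}\sqrt{n_j}$, when $D_k=\sum_{j\le k}n_j$ individuals have been delivered. Let $D(t)$ be the number delivered at or before time $t$. Note that $D_k\le T_k^2$.

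A \emph{satisfaction function} is a non-increasing map $S:[0,\infty)\to[0,\infty)$. A plan earns $z(P,S)=\sum_k n_kS(T_k)$, and $z^*(S)$ denotes the maximum over plans. The plan is $\rho$-robust if $z(P,S)\ge\rho z^*(S)$ for all $S$. As is usual for simultaneous guarantees, it suffices to check threshold functions. Define
\[
m(t)=jC+(t-j\sqrt C)^2,\qquad\text{where } j=\lfloor t/\sqrt C\rfloor .
\]
This function is continuous and increasing, with $m(t)\le t^2$ and $m(t+\sqrt C)=m(t)+C$.

\begin{lemma}\label{Lem:Deadline}
A plan is $\rho$-robust if and only if $D(t)\ge\rho\min\{N,\lfloor m(t)\rfloor\}$ for all $t\ge0$.
\end{lemma}

See Appendix~\ref{Ap:Basic} for the proof. Taking $t=1$ shows that a positive guarantee requires $n_1=1$. The lemma also shows that, for $0<\rho'<\rho$, every $\rho$-robust plan satisfies
\begin{equation}\label{Eq:Nec}
D(t)\ge\rho' t^2\qquad\text{for } t_0\le t\le\sqrt C,
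\end{equation}
where $t_0=\sqrt{\rho/(\rho-\rho')}$ does not depend on $N$ or $C$.

Under linear satisfaction, maximizing $z$ is the same as minimizing the \emph{total waiting time}
\[
W=\sum_k n_kT_k=\sum_k R_k\sqrt{n_k}=\int_0^\infty (N-D(t))\,dt,\qquad R_k=N-D_{k-1}.
\]
We write $W_\rho(N,C)$ for its minimum over $\rho$-robust plans. Thus $W_0(N,C)$ is the optimal value of problem [P3] of \citet{cavdar}.

The \emph{fixed-fraction rule} sets $n_k=\lceil\min\{C,\eta R_k\}\rceil$. The GR heuristic uses $\eta=0.867$. To keep our constants exact we use $\eta=\sqrt3/2\approx0.866$, which comes from the following calculation, also proved in Appendix~\ref{Ap:Basic}.

\begin{lemma}\label{Lem:Linear}
Let $c=\frac23\sqrt{1+2/\sqrt3}\approx0.978593$. Without a capacity limit, every plan has $W\ge cN^{3/2}$, and the fixed-fraction rule has $W\le cN^{3/2}+2N$.
\end{lemma}

\section{Robust Plans in the Approximate Model}
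\label{Sec:Soln}
Our results are expressed through three functions of $s\in[0,1]$:
\[
u(s)=\frac{1-s}{1+s},\qquad h(s)=s^2u(s),\qquad \theta(s)=\frac{s^2}{1+s+s^2}.
\]
To interpret them, allow fractional loads and let routes end at times $T,sT,s^2T,\dots$. Then $u(s)T^2$ individuals are delivered by time $T$, but only $h(s)T^2$ just before it. Also, $\int_0^TD(t)\,dt=u(s)\theta(s)T^3$. A small $s$ uses the bus efficiently but leaves long gaps between deliveries.

Since $h'(s)$ has the sign of $1-s-s^2$, the maximum of $h$ is $h(1/\varphi)=\varphi^{-5}$. For $0<\rho\le\varphi^{-5}$, we let $q=q(\rho)$ be the unique solution of
\begin{equation}\label{Eq:q}
h(q)=\rho,\qquad 0<q\le1/\varphi .
\end{equation}

Our plans open with small routes. A \emph{$\rho$-ramp to $X$} is a list of positive integer loads with sum $X$ such that $n_1=1$ and $D_{k-1}\ge\rho T_k^2$ for all $k\ge2$. The \emph{golden ramp} to $X$ is defined backward from its last total $X$ by
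\[
D_{k-1}=\lfloor (D_k+1)/\varphi^2\rfloor ,
\]
stopping when the total equals 1.

\begin{lemma}\label{Lem:Ramp}
Let $0<\rho\le\varphi^{-5}$, and let $T$ denote the duration of a ramp.
\begin{enumerate}
\item[(a)] For every integer $X\ge1$, the golden ramp is a $\varphi^{-5}$-ramp with $T_k^2\le\varphi^3D_k$ for all $k$.
\item[(b)] As $X\to\infty$, there are $\rho$-ramps to $X$ with
\[
T\le(1+o(1))\sqrt{X/u(q)},\qquad \sum_kn_kT_k\le(1-\theta(q)+o(1))\,X\sqrt{X/u(q)} .
\]
For $\rho=\varphi^{-5}$, the golden ramps have these properties.
\item[(c)] A $\rho$-ramp to $X\le C$, followed by the fixed-fraction rule, is $\rho$-robust whenever $X\ge\rho\min\{N,C+T^2\}$.
\end{enumerate}
\end{lemma}

The next lemma shows that irregular plans cannot outperform these ramps. It concerns the normalized quantities
\[
\alpha_k=\frac{D_k}{T_k^2},\qquad \omega_k=\frac1{T_k^3}\int_0^{T_k}D(t)\,dt,\qquad \Phi_k=\alpha_k+2\omega_k .
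\]
Here $\alpha_k,\omega_k\in[0,1]$. The first measures how many individuals have arrived, and the second measures how early they arrived. The potential $\Phi_k$ limits how much of one can be exchanged for the other.

\begin{lemma}\label{Lem:Key}
Fix $\rho\in(0,1]$. Suppose that a plan has $D(t)\ge\rho t^2$ for $t_0\le t\le t_1$, where $t_0>0$, and let $K$ be the last route completed by time $t_1$.
\begin{enumerate}
\item[(a)] If $\rho>\varphi^{-5}$, then $t_1/t_0$ is bounded by a constant that depends only on $\rho$.
\item[(b)] If $\rho\le\varphi^{-5}$, then as $t_1/t_0\to\infty$, uniformly over plans,
\[
\alpha_K\le u(q)+o(1),\qquad \Phi_K\le u(q)\bigl(1+2\theta(q)\bigr)+o(1).
\]
\end{enumerate}
\end{lemma}

Appendices~\ref{Ap:Ramp} and~\ref{Ap:Key} prove the two lemmas. Together they identify the best guarantee, as shown in Appendix~\ref{Ap:Golden}.

\begin{algorithm}[ht]
\caption{Golden Ramp Plan for the AABRP}
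\label{Alg}
\begin{algorithmic}[1]
\Require The population $N$ and the capacity $C\le N$.
\State $X\gets\lceil\min\{\varphi^{-5}N,\ \varphi^{-4}C\}\rceil$
\State Serve the first $X$ individuals with the golden ramp to $X$.
\State Serve the remaining $N-X$ individuals with the fixed-fraction rule.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{Prop:Golden}
In the AABRP, Algorithm~\ref{Alg} is $\varphi^{-5}$-robust for all $N\ge C\ge1$. For each $\rho>\varphi^{-5}$ there is a $C_0$ such that no plan is $\rho$-robust when $N\ge C\ge C_0$.
\end{proposition}

\subsection{Uncapacitated AABRP}
We now determine what each feasible guarantee costs under the linear objective.

\begin{proposition}\label{Prop:Uncap}
Fix $0<\rho\le\varphi^{-5}$ and let $q$ solve \eqref{Eq:q}. In the uncapacitated AABRP,
\begin{equation}\label{Eq:F}
\lim_{N\to\infty}\frac{W_\rho(N,N)}{N^{3/2}}=F(\rho):=\min_{\rho\le x\le1}\left\{\sqrt{\frac{x}{u(q)}}\,\bigl(1-\theta(q)x\bigr)+c(1-x)^{3/2}\right\}.
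\end{equation}
For $\rho=\varphi^{-5}$ the minimizer is $x=\rho$, Algorithm~\ref{Alg} attains the limit, and $F(\rho)/c\approx1.489$. As $\rho\to0$, we have $F(\rho)=c+\bigl((3/4)^{1/4}+o(1)\bigr)\sqrt\rho$.
\end{proposition}

Appendix~\ref{Ap:Uncap} gives the proof. The variable $x$ is the share of the population served by the ramp. An asymptotically optimal plan thus has loads that first grow geometrically and later shrink geometrically. Because the cost is of order $\sqrt\rho$, even a weak guarantee causes a noticeable loss in waiting time.

\subsection{Capacitated AABRP}
When many busloads are needed, the ramp occupies a small part of the horizon. Its cost is then best measured as a delay per individual, in units of the duration $\sqrt C$ of a full route.

\begin{proposition}\label{Prop:Cap}
Fix $0<\rho\le\varphi^{-5}$ and let $q$ solve \eqref{Eq:q}. In the AABRP, if $C\to\infty$ and $N/C\to\infty$, then
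\[
\frac{W_\rho(N,C)-W_0(N,C)}{N\sqrt C}\ \longrightarrow\ \ell(\rho):=\frac{q}{\sqrt{1-q^2}}-\frac{q^2}{(1+q)^2}.
\]
For $\rho=\varphi^{-5}$, Algorithm~\ref{Alg} attains the limit $\varphi^{-1/2}-\varphi^{-4}\approx0.640$.
\end{proposition}

We prove this in Appendix~\ref{Ap:Cap}. The plan that attains the limit switches to full loads as soon as a full route can be completed without violating the guarantee.

\section{Exact Routes, Randomization, and Convex Satisfaction}
\label{Sec:Exact}
A dispatcher might hope to escape these limits by using the actual locations, by randomizing, or by ruling out abrupt deadlines. We settle each possibility in the uncapacitated case.

Let the locations of individuals $1,2,\dots$ be independent and uniform in a square, and let the facility be at a fixed point. Scale time so that the shortest tour through $n$ locations is asymptotic to $\sqrt n$. As in \citet{cavdar}, an earlier request cannot be placed on a later route. Each route therefore serves a block $i+1,\dots,j$ of the first $N$ individuals. Its duration $L(i,j)$ is that of the shortest tour through the block and the facility. In this section, plans may depend on all locations, and $z$, $z^*$ and $W$ are computed from the durations $L(i,j)$.

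Given the sequence of locations, we say that plans $P_1,P_2,\dots$, one for each $N$, \emph{attain} $\rho$ on a class of satisfaction functions if there is a constant $B$ such that
\[
z(P_N,S)\ge\rho z^*(S)-B\,S(0)\qquad\text{for all $N$ and all $S$ in the class.}
\]
The last term excuses a bounded number of individuals. For randomized plans, we replace $z(P_N,S)$ by its expectation over the dispatcher's random choices, which $S$ cannot depend on.

\begin{proposition}\label{Prop:Exact}
In this uncapacitated model, the following hold almost surely. The supremum of the attainable values of $\rho$ equals
\begin{enumerate}
\item[(a)] $\varphi^{-5}\approx0.090$ for deterministic plans and all satisfaction functions;
\item[(b)] $\gamma:=\max_{0<s<1}\dfrac{(1-s)^2}{2\ln(1/s)}\approx0.204$ for randomized plans and all satisfaction functions;
\item[(c)] $(3+2\sqrt3)\max_{0<s<1}u(s)\theta(s)\approx0.308$ for deterministic plans and convex satisfaction functions.
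\end{enumerate}
Moreover, deterministic plans that attain $\rho>0$ on all satisfaction functions have
\[
\liminf_{N\to\infty}W(P_N)/N^{3/2}\ge F(\rho).
\]
\end{proposition}

The proof, in Appendix~\ref{Ap:Exact}, also applies to the uncapacitated AABRP.

\section{Numerical Illustration}
\label{Sec:Num}
Table~\ref{Tab} evaluates the limits in Propositions~\ref{Prop:Uncap} and~\ref{Prop:Cap}. For very weak guarantees, the ramp should include the one large route that the linear objective favors. In the other rows, it should stop once $\rho N$ individuals have arrived.

\begin{table}[ht]
\centering
\caption{The asymptotic cost of a guarantee $\rho$ in the AABRP.}
\label{Tab}
\begin{tabular}{@{}ccccc@{}}
\toprule
$\rho$ & $q$ & Minimizer in \eqref{Eq:F} & $F(\rho)/c$ & $\ell(\rho)$\\
\midrule
0.001 & 0.033 & 0.856 & 1.031 & 0.032\\
0.01 & 0.112 & $\rho$ & 1.099 & 0.102\\
0.05 & 0.307 & $\rho$ & 1.239 & 0.268\\
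0.08 & 0.473 & $\rho$ & 1.360 & 0.433\\
$\varphi^{-5}$ & 0.618 & $\rho$ & 1.489 & 0.640\\
\bottomrule
\end{tabular}
\end{table}

Consider also the instance $N=100$, $C=20$ of \citet{cavdar}. The GR heuristic returns $[20,20,20,20,18,2]$ and earns $86.60$ under $S(t)=1-0.01t$. If a deadline falls just before its first return, it delivers nobody, although 19 individuals could have been delivered. Algorithm~\ref{Alg} returns $[1,2,20,20,20,20,15,2]$. It earns $84.93$ under the linear function, and by Lemma~\ref{Lem:Deadline} it is $0.12$-robust. As this example shows, a small bus can exceed the asymptotic limit $\varphi^{-5}$.

\section{Conclusions and Future Work}
\label{Sec:Conc}
The GR heuristic needs no information about the satisfaction function as long as that function is linear. We have found the best constant guarantee that survives in the AABRP without linearity, together with the exact asymptotic cost of each guarantee in two regimes. Robustness is expensive when one route could carry everyone. When many large busloads are needed, it costs the average individual less than the duration of one full route.

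We have not determined the trade-off when $N/C$ tends to a finite limit greater than one, nor its analogues for randomized plans or convex satisfaction. It would also be useful to know how much the guarantee improves if limited departures from the order of requests are allowed.

\appendix

\section{Proofs of Lemmas \ref{Lem:Deadline} and \ref{Lem:Linear}}
\label{Ap:Basic}
\begin{proof}[Proof of Lemma \ref{Lem:Deadline}]
Let $S$ be the indicator of $[0,t]$, so that $z(P,S)=D(t)$. The routes completed by time $t$ have durations in $[0,\sqrt C]$ with sum at most $t$. By convexity, the sum of their squares is at most $m(t)$. Hence $z^*(S)\le\min\{N,\lfloor m(t)\rfloor\}$, and full routes followed by one partial route give equality. The condition is therefore necessary.

Conversely, only finitely many completion times are possible. On these times, any satisfaction function agrees with a combination $\sum_ia_iS_i$ of such indicators, with $a_i\ge0$. Then $z(P,S)=\sum_ia_iz(P,S_i)\ge\rho\sum_ia_iz^*(S_i)\ge\rho z^*(S)$.
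\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:Linear}]
On $(0,1)$, the derivative of $\sqrt{1-s^2}/(1-s^3)$ has the sign of $2s^2+2s-1$. The unique minimizer on $[0,1)$ is thus $s=(\sqrt3-1)/2$. There $1-s^2=\eta$, and the value is $c$.

For any plan, write $n_1=(1-s^2)N$. Induction on $N$ gives
\[
W\ge N\sqrt{n_1}+c(N-n_1)^{3/2}=\bigl(\sqrt{1-s^2}+cs^3\bigr)N^{3/2}\ge cN^{3/2}.
\]
The fixed-fraction rule has $R_k\le(1-\eta)^{k-1}N$ and $\sqrt{n_k}\le\sqrt{\eta R_k}+1$. Summing $R_k\sqrt{n_k}$ gives $W\le cN^{3/2}+N/\eta$.
\end{proof}

\section{Proof of Lemma \ref{Lem:Ramp}}
\label{Ap:Ramp}
\begin{proof}
(a) If $D_k\ge2$, then $1\le D_{k-1}<D_k$, so the golden ramp is well defined. Put
\[
e_k=D_k-\varphi^{-3}T_k^2,\qquad d_k=D_{k-1}-\varphi^{-2}D_k\in(-\varphi^{-1},\varphi^{-2}].
\]
Since $\varphi^{-1}+\varphi^{-2}=1$, the Cauchy--Schwarz inequality gives $T_k^2\le\varphi T_{k-1}^2+\varphi^2n_k$. Therefore
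\[
e_k\ge D_k-\varphi(D_{k-1}-e_{k-1})-\varphi^{-1}(D_k-D_{k-1})=\varphi e_{k-1}-d_k .
\]
We have $e_1=1-\varphi^{-3}>\varphi^{-1}$, so $e_k\ge\varphi^{-1}$ for all $k$ by induction. This proves $T_k^2\le\varphi^3D_k$. For $k\ge2$ it also gives
\[
D_{k-1}-\varphi^{-5}T_k^2=d_k+\varphi^{-2}e_k\ge\varphi^{-1}(d_k+e_{k-1})>0 .
\]

(b) We first record a bound on waiting time. Fix $p\in(0,1)$ and an integer $J$. Suppose that the last $J+1$ totals of a ramp are $(1+o(1))p^{2j}X$ for $j=J,\dots,0$, and that they are reached by times $(1+o(1))p^j\sqrt{X/u(p)}$. Since $\sum_{j\ge0}(1-p^2)p^{3j}=1-\theta(p)$, we get
\begin{equation}\label{Eq:RampW}
\sum_kn_kT_k\le\bigl(p^{3J}+1-\theta(p)+o(1)\bigr)X\sqrt{X/u(p)} .
\end{equation}
By (a) and $u(1/\varphi)=\varphi^{-3}$, golden ramps meet these conditions with $p=1/\varphi$ and every $J$. This settles the case $\rho=\varphi^{-5}$.

Let $\rho<\varphi^{-5}$. Let $T^{\min}(X)$ be the least duration of a $\rho$-ramp to $X$, and let $\sigma=\limsup_X T^{\min}(X)/\sqrt X$. Part (a) gives $\sigma\le u(1/\varphi)^{-1/2}$. We claim that $\sigma\le u(q)^{-1/2}$. Otherwise, $\sigma=u(p)^{-1/2}$ for some $p\in(q,1/\varphi]$. The function $g(s)=\sigma s+\sqrt{1-s^2}$ has $g(p)=\sigma$ and $g'(p)=(1-p^2)^{-1/2}>0$. Also, $p^2/\sigma^2=h(p)>\rho$. Hence some $s$ slightly below $p$ has $g(s)<\sigma$ and $s^2>\rho\sigma^2$. Take a fastest ramp to $\lceil s^2X\rceil$ and add one route to reach $X$. For large $X$, this is a $\rho$-ramp of duration at most $(g(s)+o(1))\sqrt X$, which contradicts the definition of $\sigma$.

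Now fix any $p\in(q,1/\varphi]$ and $J$. Take a fastest ramp to $\lceil p^{2J}X\rceil$, and continue through the totals $\lceil p^{2j}X\rceil$ for $j=J-1,\dots,0$. The claim and the identity $p/\sqrt{u(p)}+\sqrt{1-p^2}=1/\sqrt{u(p)}$ show that these totals are reached by times $(1+o(1))p^j\sqrt{X/u(p)}$. As $h(p)>\rho$, the result is a $\rho$-ramp for large $X$, and \eqref{Eq:RampW} applies. Letting $p\downarrow q$ and $J\to\infty$ sufficiently slowly with $X$ proves (b).

(c) We check the condition of Lemma~\ref{Lem:Deadline}. It is trivial for $t<1$, and for $1\le t<T$ the ramp has $D(t)\ge\rho t^2$. Let $t\ge T$. If $X\ge\rho N$ there is nothing to prove, so assume $X\ge\rho(C+T^2)$. If by time $t$ the fixed-fraction rule has finished, or has completed a route with load below $C$, then $D(t)\ge\eta N\ge\rho N$. Otherwise it has completed $j\ge0$ full routes and another route is under way. Then $t<T+(j+1)\sqrt C$, so
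\[
\rho\,m(t)\le\rho\bigl(T^2+(j+1)C\bigr)\le X+jC=D(t).\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{Lem:Key}}
\label{Ap:Key}
\begin{proof}
For $k\ge2$, write $s=s_k=T_{k-1}/T_k$. Since $n_k=(1-s)^2T_k^2$,
\begin{equation}\label{Eq:Rec}
\alpha_k=s^2\alpha_{k-1}+(1-s^2)u(s),\qquad \omega_k=s^3\omega_{k-1}+s^2(1-s)\alpha_{k-1}.
\end{equation}

Because $D_k\le T_k^2$, the hypothesis forces a route to end in $[\sqrt\rho\,t,t]$ for each $t\in[t_0,t_1]$. We may assume $t_1\ge t_0/\sqrt\rho$. Then some route $k_0\le K$ ends in $[t_0,t_0/\sqrt\rho]$, and
\begin{equation}\label{Eq:Span}
T_K/T_{k_0}\ge\rho\,t_1/t_0 .
\end{equation}
For $k_0<k\le K$, letting $t\uparrow T_k$ in the hypothesis gives
\begin{equation}\label{Eq:Feas}
\alpha_{k-1}s_k^2\ge\rho .
\end{equation}

In case (a), put $v=\rho$. In case (b), fix $p\in(0,q)$ and put $v=u(p)$. Consider the compact set of pairs $(\alpha,s)\in[v,1]\times[0,1]$ with $\alpha s^2\ge\rho$. On this set, $\alpha>u(s)$. Indeed, $\alpha\le u(s)$ would give $h(s)\ge\rho$. That is impossible in case (a). In case (b) it implies $s\ge q$, and so $\alpha\le u(q)<v$. By compactness, $\alpha-u(s)\ge\delta$ on the set for some $\delta>0$.

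Consequently, if $k_0<k\le K$ and $\alpha_{k-1}\ge v$, then
\begin{equation}\label{Eq:Drop}
\alpha_{k-1}-\alpha_k=(1-s^2)(\alpha_{k-1}-u(s))\ge2\delta\rho\ln(T_k/T_{k-1}).
\end{equation}
Here we used $1-s^2\ge s^2\ln(1/s^2)$ and $s^2\ge\rho$. In case (a), \eqref{Eq:Feas} shows that $\alpha_{k-1}\ge v$ throughout. Summing \eqref{Eq:Drop} gives $T_K/T_{k_0}\le e^{1/(2\delta\rho)}$, and \eqref{Eq:Span} proves (a).

In case (b), the same summation shows that, once $t_1/t_0$ is large, there is an index $k_1\in[k_0,K]$ with $\alpha_{k_1}\le v$ and $T_{k_1}/T_{k_0}\le e^{1/(2\delta\rho)}$. Suppose $k_1<k\le K$ and $\alpha_{k-1}\le v$. Then \eqref{Eq:Feas} gives $s_k^2\ge\rho/v>p^2$, because $h(p)<\rho$. Hence $u(s_k)<v$, and $\alpha_k\le v$ by \eqref{Eq:Rec}. By induction, $\alpha_k\le v$ and $s_k>p$ for all $k_1<k\le K$.

For these $k$, \eqref{Eq:Rec} yields
\[
\Phi_k=s^3\Phi_{k-1}+(1-s)\bigl(3\alpha_{k-1}s^2+1-s\bigr).
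\]
Let $\Phi^*=v(1+2\theta(p))$ and $Q(s)=3vs^2+1-s-\Phi^*(1+s+s^2)$. The quadratic $Q$ is convex because $\Phi^*<3v$. It satisfies $Q(p)=0$ and $Q(1)=3(v-\Phi^*)<0$, so $Q\le0$ on $[p,1]$. Therefore
\[
\Phi_k-\Phi^*\le s^3(\Phi_{k-1}-\Phi^*)+(1-s)Q(s)\le s^3(\Phi_{k-1}-\Phi^*).
\]
It follows that $\Phi_K\le\Phi^*+3(T_{k_1}/T_K)^3$. By \eqref{Eq:Span}, the last term tends to zero uniformly as $t_1/t_0\to\infty$. Letting $p\uparrow q$ proves (b).
\end{proof}

\section{Proof of Proposition \ref{Prop:Golden}}
\label{Ap:Golden}
\begin{proof}
Algorithm~\ref{Alg} has $1\le X\le C$, and either $X\ge\varphi^{-5}N$ or $X\ge\varphi^{-4}C$. In the second case, Lemma~\ref{Lem:Ramp}(a) gives $\varphi^{-5}(C+T^2)\le\varphi^{-1}X+\varphi^{-2}X=X$. Lemma~\ref{Lem:Ramp}(c) thus applies in both cases.

If a plan is $\rho$-robust with $\rho>\varphi^{-5}$, choose $\rho'\in(\varphi^{-5},\rho)$. Then \eqref{Eq:Nec} and Lemma~\ref{Lem:Key}(a) bound $\sqrt C/t_0$, and hence bound $C$.
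\end{proof}

\section{Proof of Proposition \ref{Prop:Uncap}}
\label{Ap:Uncap}
\begin{proof}
\emph{Upper bound.} Fix $x\in[\rho,1]$. Use a ramp to $X=\lceil xN\rceil$ from Lemma~\ref{Lem:Ramp}(b), followed by the fixed-fraction rule. The plan is $\rho$-robust by Lemma~\ref{Lem:Ramp}(c). By Lemma~\ref{Lem:Linear},
\[
\frac{W}{N^{3/2}}\le\sqrt{\frac{x}{u(q)}}\,\bigl((1-\theta(q))x+1-x\bigr)+c(1-x)^{3/2}+o(1),
\]
which is the expression in \eqref{Eq:F}.

\emph{Lower bound.} Fix $\rho'\in(0,\rho)$. We show that any sequence of plans satisfying \eqref{Eq:Nec}, with $C=N$ and any fixed $t_0$, has
\begin{equation}\label{Eq:Low}
\liminf W/N^{3/2}\ge F(\rho').
\end{equation}
This suffices because $F$ is continuous. In this part of the proof, write $q=q(\rho')$, $u=u(q)$ and $\theta=\theta(q)$.

Let $K$ be the last route completed by time $\sqrt N$. Applying Lemma~\ref{Lem:Linear} to the later routes gives
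\[
W\ge NT_K-\omega_KT_K^3+c(N-D_K)^{3/2}.
\]
Pass to a subsequence that realizes the lower limit and along which $D_K/N\to x$, $T_K/\sqrt N\to y$ and $\omega_K\to\omega$. Then $\rho'\le x\le y^2\le1$. Put $y_0=\sqrt{x/u}$. Lemma~\ref{Lem:Key}(b) gives $y_0\le y$ and
\[
\omega y^3\le u\theta y^3+\tfrac12uy(y^2-y_0^2).
\]
Using $y_0\le y\le1$, we obtain
\[
(y-\omega y^3)-(y_0-u\theta y_0^3)\ge(y-y_0)(1-3u\theta-u).
\]
Since $1+q+q^2\ge3q$, we have $3\theta\le q$, and so $u(1+3\theta)\le1-q$. The right-hand side above is thus non-negative. Hence the lower limit is at least $y_0(1-\theta x)+c(1-x)^{3/2}\ge F(\rho')$.

\emph{The case $\rho=\varphi^{-5}$.} The function to be minimized is
\[
f(x)=\varphi^{3/2}\sqrt x\,(1-\theta x)+c(1-x)^{3/2},\qquad \theta=\varphi^{-2}/2 .
\]
Its derivative has the sign of $\varphi^{3/2}(1-3\theta x)-3c\sqrt{x(1-x)}$. For $x\le1/2$, this exceeds $1.4685-1.4680>0$. The first term of $f$ increases on $[0,1]$ and the second decreases. Evaluating them at the appropriate endpoints gives $f>1.31+0.16$ on $[0.5,0.7]$ and $f>1.49$ on $[0.7,1]$. As $f(\varphi^{-5})\approx1.4567$, the minimizer is $x=\varphi^{-5}$. The plan in the upper bound is then Algorithm~\ref{Alg}.

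\emph{The case $\rho\to0$.} Here $q\sim\sqrt\rho$. Uniformly in $x$, the function in \eqref{Eq:F} equals $f_0(x)+q\sqrt x+O(q^2)$, where $f_0(x)=\sqrt x+c(1-x)^{3/2}$. By the proof of Lemma~\ref{Lem:Linear}, $f_0\ge c$, with equality only at $0$ and $\eta$. Minimizers must therefore approach one of these two points. Near $\eta$, the least excess over $c$ is $(\sqrt\eta+o(1))\sqrt\rho$. Near $0$, the excess is at least $(1-o(1))\sqrt x\ge(1-o(1))\sqrt\rho$. The claim follows from $\sqrt\eta=(3/4)^{1/4}<1$.
\end{proof}

\section{Proof of Proposition \ref{Prop:Cap}}
\label{Ap:Cap}
\begin{proof}
Write $u=u(q)$ and $y_0=q/\sqrt{1-q^2}$, so that $\ell(\rho)=y_0-uy_0^2$. Let $\lambda_k=\sqrt{n_k}-n_k/\sqrt C\ge0$ be the time that route $k$ loses by not being full, and let $H=N(N+C)/(2\sqrt C)$. From $\sum_kR_kn_k=(N^2+\sum_kn_k^2)/2$, we get
\begin{equation}\label{Eq:Loss}
W=H+\sum_k\left(R_k\lambda_k-\frac{n_k(C-n_k)}{2\sqrt C}\right).
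\end{equation}
The subtracted term equals $\lambda_k(n_k+\sqrt{n_kC})/2$, which is at most $C\lambda_k$. Routes with $R_k<C$ carry fewer than $C$ individuals in total, so their subtracted terms sum to at most $C^{3/2}/2$. Thus
\begin{equation}\label{Eq:LossLow}
W\ge H-\tfrac12C^{3/2}+\sum_k\max\{R_k-C,0\}\,\lambda_k .
\end{equation}
Under the fixed-fraction rule, $\lambda_k=0$ until $R_k<C/\eta$, after which $R_k$ decreases geometrically. The routes of that rule therefore add at most $O(C^{3/2})$ to the sum in \eqref{Eq:Loss}. In particular, $W_0(N,C)=H+O(C^{3/2})$. This error is $o(N\sqrt C)$.

\emph{Upper bound.} Fix a small $\varepsilon>0$. Take a ramp from Lemma~\ref{Lem:Ramp}(b) to $X=\lceil(1+\varepsilon)uy_0^2C\rceil$, followed by the fixed-fraction rule. We have $\rho T^2\le(q^2+o(1))X$ and $(1-q^2)X\ge(1+\varepsilon)\rho C$. So the plan is $\rho$-robust for large $C$, by Lemma~\ref{Lem:Ramp}(c). The ramp adds at most $N(T-X/\sqrt C)$ to the sum in \eqref{Eq:Loss}. Letting $C\to\infty$ and then $\varepsilon\to0$ gives the bound $\ell(\rho)$. For $\rho=\varphi^{-5}$, the same estimate applies to Algorithm~\ref{Alg} with $\varepsilon=0$, since its robustness is already known.

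\emph{Lower bound.} Consider $\rho$-robust plans, and let $K$ be the last route completed by time $\sqrt C$. Then $D_K\le C<N$, so route $K+1$ exists. Pass to a subsequence that realizes the lower limit and along which
\[
T_K/\sqrt C\to y,\qquad D_K/C\to x,\qquad \sqrt{n_{K+1}/C}\to1-d .
\]
Since $T_{K+1}>\sqrt C$, we have $0\le d\le y\le1$. Lemma~\ref{Lem:Key}(b), applied through \eqref{Eq:Nec} with $\rho'\uparrow\rho$, gives $x\le uy^2$. Lemma~\ref{Lem:Deadline}, applied just before $T_{K+1}$, gives $x\ge\rho(1+(y-d)^2)$. As $\rho=q^2u$,
\begin{equation}\label{Eq:yd}
y^2\ge q^2\bigl(1+(y-d)^2\bigr).
\end{equation}
The first $K+1$ routes have $R_k\ge N-C$, and $\sum_{k\le K+1}\lambda_k/\sqrt C\to y-x+d(1-d)$. By \eqref{Eq:LossLow}, it remains to show that
\begin{equation}\label{Eq:Goal}
y-uy^2+d(1-d)\ge y_0-uy_0^2 .
\end{equation}

Suppose first that $y\ge y_0$. From $(1-q)y_0\le q$, we get $u(y+y_0)\le u(1+y_0)\le1$. This gives $y-uy^2\ge y_0-uy_0^2$, and hence \eqref{Eq:Goal}.

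Suppose next that $\Delta=y_0-y>0$. It suffices to prove $d(1-d)\ge\Delta$. Since $q^{-2}=1+y_0^{-2}$, inequality \eqref{Eq:yd} gives
\[
2yd\ge 2yd-d^2\ge1-y^2/y_0^2\ge2y\Delta/y_0^2 .
\]
It also gives $y\ge q>0$. As $y_0^2\le1/\varphi$, we conclude that $\varphi\Delta\le d\le y$. By concavity of $d(1-d)$, only the two endpoints need checking. From $q\le1/\varphi$ we have $y_0\le\sqrt\varphi\,q<1.28q$. Hence $\Delta<0.28q<\varphi^{-3}$, which gives $\varphi\Delta(1-\varphi\Delta)\ge\Delta$. Also, $y(2-y)\ge q(2-q)>1.38q>y_0$, which gives $y(1-y)\ge\Delta$.
\end{proof}

\section{Proof of Proposition \ref{Prop:Exact}}
\label{Ap:Exact}
\begin{proof}
\emph{Step 1: all large blocks obey the square-root law.} Let $L_n$ be the length of the shortest tour through $n$ independent uniform points of the square. In our units, $\mathbb EL_n\sim\sqrt n$ \citep{bhh}. Moreover, there is a constant $M$ such that $\Pr(|L_n-\mathbb EL_n|>t)\le Me^{-t^2/M}$ for all $n$ and $t>0$ \citep{rt}. Adding the facility changes the length by a bounded amount. Almost surely, for every $\varepsilon>0$ there is thus an $n_0$ such that
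\begin{equation}\label{Eq:Reg}
\frac1{1+\varepsilon}\le\frac{L(i,j)}{\sqrt{j-i}}\le1+\varepsilon\qquad\text{whenever } j\ge\max\{n_0,(1+\varepsilon)i\}.
\end{equation}
Indeed, such a block has at least $\varepsilon j/(1+\varepsilon)$ points, so it violates the bounds with probability exponentially small in $j$. There are at most $j$ choices of $i$, and the Borel--Cantelli lemma applies for each rational $\varepsilon$. Fix a sequence of locations with this property.

\emph{Step 2: reduction to the AABRP.} Take any plan with exact durations, and let $D^L$ be its delivery function. Group its routes in order. Close a group as soon as the number delivered is at least $\max\{n_0,(1+\varepsilon)i\}$, where $i$ is the number delivered before the group began. Any leftover routes form a last group. Let $P'$ be the AABRP plan with one route per group, and let $D'$ be its delivery function.

A closed group that serves $i+1,\dots,j$ lasts at least $L(i,j)\ge\sqrt{j-i}/(1+\varepsilon)$. So every group closed by time $t$ is completed in $P'$ by time $(1+\varepsilon)t$, and
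\begin{equation}\label{Eq:Sim}
D^L(t)\le n_0+(1+\varepsilon)D'\bigl((1+\varepsilon)t\bigr)\qquad\text{for all }t.
\end{equation}

\emph{Step 3: test functions.} In cases (a) and (b), let $S_\tau$ be the indicator of $[0,\tau]$, and put $V=1$. In case (c), let $S_\tau(t)=\max\{1-t/\tau,0\}$, so that $z(P,S_\tau)=\tau^{-1}\int_0^\tau D(t)\,dt$, and put
\[
V=\max_{0\le s\le1}\frac{s(1-s)}{1+s+s^2}=\frac1{3+2\sqrt3}.
\]
On the finite set of possible completion times, each $S$ in the relevant class agrees with a non-negative combination of the constant 1 and functions $S_\tau$, with total weight $S(0)$. In case (c), this follows by linear interpolation. It therefore suffices to test the functions $S_\tau$.

Every AABRP plan has $z(P,S_\tau)\le V\tau^2$. This is clear in cases (a) and (b). In case (c), use induction on the number of routes. If the first route lasts $(1-s)\tau\le\tau$, then $\int_0^\tau D\le(1-s)^2s\tau^3+V(s\tau)^3\le V\tau^3$. By \eqref{Eq:Sim}, the exact optimum satisfies
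\begin{equation}\label{Eq:Bench}
z^*(S_\tau)\le(V+o(1))\tau^2\qquad\text{as }\tau\to\infty,\text{ uniformly in }N.
\end{equation}
For $N\ge\tau^2$, \eqref{Eq:Reg} gives the matching lower bound. In cases (a) and (b), start with the load $\lfloor\tau^2/(1+\varepsilon)^2\rfloor$. In case (c), start with the loads $\lfloor(1-s)^2s^{2j}\tau^2\rfloor$ for $j=0,\dots,J$, where $s$ attains $V$ and $J$ is a large constant.

\emph{Step 4: no larger value is attainable.} Suppose that $\rho$ is attained, and let $0<\rho'<\rho$. By Steps 2 and 3, for every sufficiently small $\varepsilon$ there is a $t_0$, independent of $N$, such that the AABRP plans $P'$ satisfy
\begin{equation}\label{Eq:Trans}
z(P',S_\tau)\ge\rho'V\tau^2\qquad\text{for }t_0\le\tau\le\sqrt N .
\end{equation}
In case (b), this holds in expectation. In case (a), Lemma~\ref{Lem:Key}(a) now gives $\rho'\le\varphi^{-5}$.

For case (b), consider $\int_{t_0}^{\sqrt N}D(t)t^{-3}dt$ for any AABRP plan. Routes completed by $t_0$ contribute at most $D(t_0)/(2t_0^2)\le1/2$ in total. A route that ends in $(t_0,\sqrt N]$ contributes at most $n_k/(2T_k^2)=(1-s_k)^2/2$, where $s_k=T_{k-1}/T_k$ and $T_0=0$. This is at most $1/2$ for the first such route, and at most $\gamma\ln(T_k/T_{k-1})$ for each later one. The integral is thus at most $1+\gamma\ln(\sqrt N/t_0)$. By \eqref{Eq:Trans}, its expectation for $P'$ is at least $\rho'\ln(\sqrt N/t_0)$. Hence $\rho'\le\gamma$.

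For case (c), put $r=\rho'V$ and $\mu=\max_su(s)\theta(s)$. Inequality \eqref{Eq:Trans} implies $D'(\tau)\ge r\tau^2$ on the same range. As in \eqref{Eq:Span}, for large $N$ there are routes $k_0\le K$ of $P'$ that end in $[t_0,\sqrt N]$ with $T_K/T_{k_0}\ge r\sqrt N/t_0$. Also, $\omega_k\ge r$ for $k_0\le k\le K$. Eliminating $\alpha_{k-1}$ by means of \eqref{Eq:Rec} gives, with $s=s_k$,
\[
\Phi_k-\Phi_{k-1}=(1-s)^2-\left(\frac{1+s}{s^2}-2\right)\omega_k-(2-s-s^2)\,\omega_{k-1}.
\]
The two factors multiplying $\omega_k$ and $\omega_{k-1}$ are non-negative. Their sum is $A(s)=(1+s)(1-s^3)/s^2$, which satisfies $A(s)\ge1/s-1\ge\ln(1/s)$ and $(1-s)^2=A(s)u(s)\theta(s)$. If $r>\mu$, it follows that
\[
\Phi_k-\Phi_{k-1}\le-(r-\mu)\ln(T_k/T_{k-1})\qquad\text{for }k_0<k\le K .
\]
For large $N$, this contradicts $0\le\Phi_k\le3$. Hence $\rho'\le\mu/V$.

\emph{Step 5: every smaller value is attainable.} Fix $s\in(0,1)$ and $U\in[0,1]$. Consider the infinite plan with totals $\lceil s^{-2(k+U)}\rceil$ for $k\ge0$, omitting repeated values. By \eqref{Eq:Reg}, the $k$th total is reached at a time asymptotic to $\tau_k=s^{-(k+U)}/\sqrt{u(s)}$, uniformly in $U$. Define $G(t)=u(s)\tau_k^2$ for $\tau_k\le t<\tau_{k+1}$ and $k\in\mathbb Z$. For each $\varepsilon>0$, the plan then has $D^L(t)\ge G(t/(1+\varepsilon))-O(1)$, uniformly in $t$ and $U$. The function $G$ satisfies
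\[
G(t)\ge h(s)t^2,\qquad \mathbb E\,G(t)=\frac{(1-s)^2}{2\ln(1/s)}\,t^2,\qquad \int_0^tG\ge u(s)\theta(s)t^3 .
\]
In the second relation, $U$ is uniform, so that $G(t)$ is distributed as $u(s)s^{2U}t^2$. The third relation is an equality at each $\tau_k$, and between these points its left side is linear and its right side is convex. Choose the best $s$ in each case, with $U=0$ in cases (a) and (c). Comparison with \eqref{Eq:Bench} shows that the infinite plan satisfies the required inequality for all $S_\tau$ whenever $\rho$ is below the stated value.

To obtain $P_N$, cut this plan at individual $N$. This does not lengthen the last route. The cut plan agrees with the infinite plan until it finishes, and afterward it has delivered all $N$ individuals. This settles case (a). It also settles case (c), since from then on $\int_0^\tau D^L$ grows at least as fast as under any other plan. In case (b), no plan finishes before time $L(0,N)\sim\sqrt N$, so earlier deadlines are unaffected by the cut. For later deadlines, monotonicity of $D^L$ gives $\mathbb E\,D^L(\tau)\ge(\gamma-o(1))N$, while $z^*(S_\tau)\le N$.

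\emph{Step 6: waiting time.} Let deterministic plans attain $\rho$ on all satisfaction functions, and take $\rho'$, $\varepsilon$ and $P'$ as in Step 4. Put $N'=\lfloor(N-n_0)/(1+\varepsilon)\rfloor$, and let $P''$ be $P'$ cut at individual $N'$. Its delivery function is at least $\min\{N',D'\}$. So \eqref{Eq:Sim} and a change of variable give
\[
W(P_N)=\int_0^\infty(N-D^L(t))\,dt\ge\int_0^\infty\max\{N'-D'(t),0\}\,dt\ge W(P'').
\]
By \eqref{Eq:Trans}, $P''$ satisfies \eqref{Eq:Nec} with $C=N'$. Hence \eqref{Eq:Low} gives $\liminf W(P_N)/N^{3/2}\ge(1+\varepsilon)^{-3/2}F(\rho')$. Letting $\varepsilon\to0$ and then $\rho'\uparrow\rho$ completes the proof.
\end{proof}

\end{document}
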